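\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[noadjust]{cite}

\theoremstyle{remark}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem*{remark}{Remark}
\newtheorem{appxlemma}{Lemma}
\numberwithin{appxlemma}{section}
\renewcommand{\Pr}{\mathsf{P}}
\newcommand{\ts}{\tilde{s}}

\begin{document}

\title{A Short Proof of Steady-State Conformance for a Stochastic Traffic
Regulator, with a Correction to Its All-Time Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Probabilistic delay bounds for a packet network apply only to flows that obey
their declared burstiness bounds. The stochastic $(\sigma^*,\rho)$ regulator of
Kordi Boroujeny and Mark is designed to keep the fraction of time that its output
workload spends above each level in a given range below a bounding function. We
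give a short proof of their theorem that this holds from some time on. The setting
is theirs: stationary ergodic traffic in steady state, and a bounding function
that drops between consecutive thresholds, which we take to be right-continuous.
The proof rests on the observation that every excursion of the workload above a
threshold begins with a packet that is tested at that threshold. We also show that
their claim of conformance at all times, made for two modified implementations, is
false as stated. After a change to the test applied to each packet, we prove that
claim for every input stream.
\end{abstract}

\begin{IEEEkeywords}
Stochastic network calculus, traffic shaper, virtual workload, overshoot ratio,
ergodic theorem.
\end{IEEEkeywords}

\section{Introduction}

A network that promises a delay bound to its users must be able to limit the
traffic that they send. For the deterministic $(\sigma,\rho)$ bound, this is done
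by the regulator of Cruz~\cite{Cruz}, which holds a packet until a virtual queue
served at rate $\rho$ has drained to level $\sigma$. Stochastic bounds, such as
generalized Stochastically Bounded Burstiness (gSBB)~\cite{Yin,Jiang}, restrict
only the tail distribution of that queue. They admit burstier traffic, but are
harder to enforce. An algorithm for the case of exponentially bounded burstiness
was proposed in~\cite{Edge}.

Kordi Boroujeny and Mark~\cite{KM} introduced a regulator for gSBB traffic that
selects $\sigma$ from a finite set, packet by packet. Their Theorem~1 says that
its basic implementation meets a time-averaged form of the bound for all
sufficiently large times. Their Theorems~2 and~3 say that two modified
implementations meet it at all times.\footnote{All references to~\cite{KM},
including our counterexamples, concern the arXiv text of August 2020. We have not
compared it with later accounts, such as the journal version or the
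dissertation~\cite{Thesis}.} The proof of the first theorem, the only one we know,
uses five lemmas, a case analysis of the workload between departures, and a notion
of distance to violation. It ends by interpolating linearly between thresholds.

In this paper, we prove that theorem with two short lemmas, for all three
implementations at once. The first lemma says that each excursion above a
threshold contains an instant at which the bound is met. The second says that a
small number of excursions cannot occupy a positive fraction of time. We work
under the standing assumptions of~\cite{KM}, made precise below: the input is
stationary and ergodic, the system has a steady state, and the bounding function
has a gap just to the right of each threshold. When the mean input rate is below
$\rho$, we need no assumption about the output.

The all-time claim cannot be proved as stated, because a two-packet input violates
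it. The linear interpolation step is also invalid. We correct the test applied to
each packet and prove the all-time bound for the corrected regulator, for any
input. The look-ahead form of this test is taken from~\cite{KM}, as is the idea of
showing that the time between regulating events is sublinear. Our probabilistic
tools are Loynes' stationary workload~\cite{Loynes} and Birkhoff's
theorem~\cite{Birkhoff}.

Section~\ref{sec:background} recalls the traffic bounds, and
Section~\ref{sec:analysis} derives the workload relations that we need.
Section~\ref{sec:regulator} states the theorems, Section~\ref{sec:examples} gives
the counterexamples, and Section~\ref{sec:conclusion} concludes. The proofs are in
the appendices.

\section{Background on Network Calculus}
\label{sec:background}

\subsection{Virtual Workload}

Let $A(s,t;R)$ be the amount of traffic that a stream $R$ brings in $[s,t]$. An
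initially empty queue with input $R$ and service rate $\rho>0$ has workload
\begin{equation}
W_\rho(t;R)=\max_{0\le s\le t}\,[A(s,t;R)-\rho(t-s)].
\end{equation}
The $(\sigma,\rho)$ bound requires $W_\rho(t;R)\le\sigma$. The gSBB bound requires
$\Pr\{W_\rho(t;R)\ge\gamma\}\le f(\gamma)$, where $f$ is positive and
non-increasing. As in~\cite{KM}, we take $f(0)=1$.

\subsection{Stationary Traffic}

We index stationary processes by the whole real line. Birkhoff's
theorem~\cite{Birkhoff} states that the time average over $[0,t]$, or over
$[-t,0]$, of an integrable function of a stationary ergodic process converges
almost surely (a.s.) to its mean.

For a stationary ergodic input $R_{\rm i}$ of mean rate $\lambda$, Loynes'
workload~\cite{Loynes} is
\begin{equation}
V(t)=\sup_{s\le t}\,[A(s,t;R_{\rm i})-\rho(t-s)].
\label{eq:V}
\end{equation}
The event $\{V(0)<\infty\}$ is shift-invariant, so its probability is $0$ or $1$.
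If $\lambda<\rho$, the bracket tends to $-\infty$ as $s\to-\infty$, and $V$ is
finite. The regulator is fed the packets that begin to arrive at time $0$ or
later, so $W_\rho(t;R_{\rm i})\le V(t)$.

\section{Analysis of a Regulator with Variable $\sigma$}
\label{sec:analysis}

\subsection{Operation of the Regulator}

The model is that of~\cite{KM}. The input and output links have capacity
$C>\rho$. Packet $j$ has length $L_j\le L_{\max}$ and starts to arrive at time
$s_j$. Arrivals do not overlap, and finitely many occur in any bounded interval.
Put $\delta=(1-\rho/C)L_{\max}$. The regulator has thresholds
$T_1<\dots<T_{M-1}<T<T_M$ and burst parameters $\sigma_i=T_i-\delta$, with
\begin{equation}
\sigma_1\ge0,\qquad T_i\le\sigma_{i+1}\quad(1\le i<M).
\label{eq:grid}
\end{equation}
Write $W(t)=W_\rho(t;R_{\rm o})$ for the workload of the output stream.

Packet $j$ reaches the head of the buffer at $\ts_j=\max\{s_j,b_{j-1}\}$, where
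$b_0=0$, and finds the workload $w_j=W(\ts_j)$. Let $k_j$ be the least $\ell$ with
$\sigma_\ell\ge w_j$.\footnote{In~\cite{KM}, $w_j$ is written
$W_\rho(\ts_j;R_1)$, and $k_j$ is assumed to exist. If it does not, setting
$k_j=M$ leaves all our proofs intact.} The regulator picks an index
$\ell_j\le k_j$, sets $\sigma^*(j)=\sigma_{\ell_j}$, and transmits the packet
during $[t_j,b_j]$, where
\begin{equation}
t_j=\ts_j+[w_j-\sigma_{\ell_j}]^+/\rho,\qquad b_j=t_j+L_j/C.
\label{eq:times}
\end{equation}

\subsection{Workload Analysis}

The function $W$ is continuous and $W(0)=0$. It has slope $C-\rho$ during
transmissions, and slope $-\rho$ at other times when it is positive.
By~\eqref{eq:times}, $W(t_j)=\min\{w_j,\sigma_{\ell_j}\}$. Since $\ell_j\le k_j$,
it follows, with $\sigma_0=-\infty$, that
\begin{gather}
\sigma_{\ell_j-1}<W(t_j)\le\sigma_{\ell_j},
\label{eq:bracket}\\
W(b_j)\le W(t_j)+\delta\le T_{\ell_j}.
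\label{eq:peak}
\end{gather}

Let $Q(t)\ge0$ be the traffic held in the regulator. If $Q(t)>0$ and the output
link is idle, then some packet $j$ is waiting at the head of the buffer, and
$W(t)>\sigma^*(j)\ge0$. Thus $W+Q$, which is fed by $R_{\rm i}$, is drained at
rate $\rho$ whenever it is positive. Hence
\begin{equation}
W(t)+Q(t)=W_\rho(t;R_{\rm i}).
\label{eq:conserve}
\end{equation}

\section{Stochastic $(\sigma^*,\rho)$ Regulator}
\label{sec:regulator}

\subsection{Overshoot Ratio and Bounding Function}

\begin{definition}
For $\gamma>0$, an \emph{excursion above $\gamma$} is a maximal interval on which
$W>\gamma$. The \emph{overshoot duration} $O_\gamma(t)$ is the time in $[0,t]$
during which $W\ge\gamma$. The \emph{overshoot ratio} is
$o_\gamma(t)=O_\gamma(t)/t$.
\end{definition}

Since $W=\gamma$ only at isolated instants, $O_\gamma(t)$ is also the time in
$[0,t]$ covered by excursions above $\gamma$. It is non-increasing in $\gamma$.
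The output \emph{conforms at time $t$} if
\begin{equation}
o_\gamma(t)\le f(\gamma),\qquad\forall\gamma\in[T_1,T].
\label{eq:conform}
\end{equation}
This is constraint~(42) of~\cite{KM}.

The regulator is specified through a function $\bar f$ that is a positive lower
bound for $f$ on $[T_1,T]$, with $\bar f(T_M)=f(T)$. For $1\le i<M$, let
\[
c_i=\bar f(T_{i+1}),\qquad J_i=[T_i,\min\{T_{i+1},T\}].
\]
The intervals $J_i$ cover $[T_1,T]$. The only property of $\bar f$ used in our
theorems is
\begin{equation}
0<c_i\le f(\gamma),\qquad\forall\gamma\in J_i.
\label{eq:budget}
\end{equation}
Define the \emph{excess} at threshold $T_i$ by
\begin{equation}
D_i(t)=O_{T_i}(t)-c_it.
\end{equation}
It starts at $0$. Its slope is $1-c_i\in[0,1)$ during excursions above $T_i$, and
$-c_i$ elsewhere.

\subsection{Basic Implementation}

Algorithm~1 of~\cite{KM} takes $\ell_j$ to be the largest
$\ell\in\{2,\dots,k_j\}$ for which the resulting completion time $b_j$ satisfies
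$o_{T_{\ell-1}}(b_j)\le\bar f(T_\ell)$. If there is none, it takes $\ell_j=1$.
Consequently, for $1\le i<M$,
\begin{equation}
\ell_j=i+1\quad\Longrightarrow\quad D_i(b_j)\le0.
\label{eq:gate}
\end{equation}
Algorithms~2 and~3 of~\cite{KM} include the same test, so they also
satisfy~\eqref{eq:gate}. We make two assumptions.
\begin{itemize}
\item[(A1)] \emph{Gap.} For each $i<M$, some $\gamma_i\in J_i$ with
$\gamma_i>T_i$ has $f(\gamma_i)>c_i$.
\item[(A2)] \emph{Steady state.} The input is stationary and ergodic, and at least
one of the following holds: (a)~$V(0)<\infty$ a.s.; (b)~$W$ a.s.\ coincides, from
some time on, with a stationary ergodic process $W^*$ that has continuous paths.
\end{itemize}

\begin{theorem}
\label{thm:basic}
Assume (A1) and (A2). For any regulator satisfying~\eqref{eq:gate}, and in
particular for Algorithms~1--3 of~\cite{KM}, there is a.s.\ a finite time $t_0$
such that \eqref{eq:conform} holds for all $t\ge t_0$.
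\end{theorem}

This is Theorem~1 of~\cite{KM} with its standing assumptions written out. We prove
it in Appendix~\ref{app:basic}.

Assumption (A1) corresponds to the condition
$\min_k[f(T_{k-1})-f(T_k)]>0$ of~\cite[Lemma~D.1]{KM}. It follows from that
condition when $f$ is right-continuous and $f(T_M)$ is read as $f(T)$, the value
that the regulator uses. Stationary ergodic input and steady-state operation are
assumed in~\cite[Sec.~IV-A]{KM}, and the proof in~\cite[App.~D]{KM} also takes the
output workload to be stationary and ergodic, which is (b). We need (b) only at
the critical load $\lambda=\rho$, because (a) is automatic when $\lambda<\rho$.
We make no claim when neither (a) nor (b) holds. Examples~\ref{ex:hover}
and~\ref{ex:flat} show that neither (A1) nor (A2) can be omitted.

\subsection{Modified Implementations}

For a candidate index $\ell$, let $b$ be the resulting completion time of packet
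$j$. Consider the look-ahead test at threshold $T_i$ with budget $c$:
\begin{equation}
O_{T_i}(b)+\frac{1-c}{\rho}\,[W(b)-T_i]^+\le c\,b.
\label{eq:test}
\end{equation}
When $W(b)>T_i$, it asks that $o_{T_i}\le c$ still hold once the workload has
drained to $T_i$, if no other packet is sent.

Algorithm~2 of~\cite{KM} applies~\eqref{eq:test} with $c=\bar f(T_i)$ for
$i\le\ell-2$. For $i=\ell-1$ it applies only the basic test. Neither choice
suffices for conformance at all times, as Examples~\ref{ex:pair}
and~\ref{ex:between} show. We replace both by a single rule.

\begin{definition}
The \emph{corrected regulator} takes $\ell_j$ to be the largest
$\ell\in\{1,\dots,k_j\}$ for which \eqref{eq:test} holds with $c=c_i$ for every
$i<\ell$.
\end{definition}

The index $\ell=1$ always qualifies, since it involves no test.

\begin{theorem}
\label{thm:all}
For every input stream, the corrected regulator satisfies~\eqref{eq:conform} for
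all $t>0$. Neither (A1) nor (A2) is required.
\end{theorem}

The proof is in Appendix~\ref{app:all}. The corrected test is stricter than the
original one, so it may delay a packet that the original would release. However,
its budget $c_i$ is the one that the original algorithms already obey in the long
run under (A1) and (A2); see~\eqref{eq:excess}. The rule can be evaluated in one
pass over the thresholds.

\begin{theorem}
\label{thm:fast}
Evaluate~\eqref{eq:test}, with $c=c_i$, for $i=1,\dots,k_j-1$ and the undelayed
packet, i.e., with $\ell=k_j$. The corrected regulator's index $\ell_j$ is the
first $i$ that fails, or $k_j$ if none fails. Thus at most $M-1$ tests are needed
per packet.
\end{theorem}

We prove this in Appendix~\ref{app:fast}.

\section{Numerical Examples}
\label{sec:examples}

All values below are exact. Take $\rho=1$, $C=2$ and $L_{\max}=2$, so that
$\delta=1$ and the workload has slopes $\pm1$. Take $T=5$ and $M=4$, the value
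$M_{\max}$ of~\cite{KM}, with $(T_1,T_2,T_3,T_4)=(1,2,3,100)$. In the first three
examples,
\[
f(\gamma)=(7-\gamma)/20,\qquad 1\le\gamma\le5.
\]
The construction of~\cite{KM} gives $\bar f(T_1)=0.3$, $c_1=0.25$ and
$c_2=c_3=0.1$, and (A1) holds. A \emph{pair at time $S$} consists of two packets
of length $2$ that start to arrive at $S$ and $S+1.5$.

\begin{example}[Theorems~2 and~3 of~\cite{KM} fail]
\label{ex:pair}
Send a pair at time $0$. The second packet finds $w_2=0.5$, so $k_2=2$, and all
three algorithms of~\cite{KM} apply only the test $o_1(b_2)\le0.25$. Without
delay, $b_2=2.5$ and $o_1(b_2)=0.2$, so the packet is released. The workload then
exceeds $1$ on $(2,3)$, and
\[
o_1(3)=1/3>0.3=f(1).
\]
Stationarity does not help. Repeat the pair with period $5$ and a uniform random
phase. This input is stationary and ergodic, with $\lambda=0.8$. The same
violation occurs whenever a pair starts in $(0,1/3)$, which has probability
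$1/15$.
\end{example}

\begin{example}[Violation between thresholds]
\label{ex:between}
Send a pair at time $S=68.5$. From time $S+2.5$ on, alternate gaps of duration
$0.25$ with packets of length $0.5$. While no packet is delayed, $W$ oscillates in
$[1.25,1.5]$, the short packets have $k_j=3$, and $o_2=0$. At $T_1$,
test~\eqref{eq:test} with $c=0.3$ reads $(b-70.5)+0.35\le0.3\,b$, which holds for
$b\le100$. So Algorithm~2 of~\cite{KM} delays no packet up to time $100$. Yet
\[
o_{1.25}(100)=0.2925>0.2875=f(1.25).
\]
Hence looking ahead with the budget $\bar f(T_i)$ is not enough. Since
$o_1(100)\le\bar f(1)$ and $o_2(100)\le\bar f(2)$, this also refutes the linear
interpolation in~\cite[App.~B]{KM}.
\end{example}

\begin{example}[(A2) cannot be omitted]
\label{ex:hover}
Continue the input of Example~\ref{ex:between} forever. Its long-run rate is
$\rho$. Algorithm~1 tests the short packets only at $T_2$, where $o_2=0$. It never
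delays them, and $o_1(t)\to1$.
\end{example}

\begin{example}[(A1) cannot be omitted]
\label{ex:flat}
Let $f=0.05$ on $(1,2]$, and let $f$ be linear on $[2,5]$, so that $c_1=0.05$.
Use the periodic input of Example~\ref{ex:pair}. Let $x_n$ be the value of $D_1$
two time units after the start of the $n$th pair. If $x_n\le-0.475$, the second
packet is released and causes an excursion above $1$ of length $1$, so
$x_{n+1}=x_n+0.75$. Otherwise it is delayed, there is no excursion, and
$x_{n+1}=x_n-0.25$. Both cases occur infinitely often. A release that follows a
delay has $x_n>-0.725$, so its excursion ends with $D_1=x_n+0.95>0$. At these
arbitrarily late times, $o_\gamma>f(\gamma)$ for $\gamma$ slightly above $1$,
whatever the value of $f(1)$.
\end{example}

\section{Conclusion}
\label{sec:conclusion}

The stochastic $(\sigma^*,\rho)$ regulator tests each excursion above a threshold
when that excursion begins. For stationary ergodic traffic in steady state, and a
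bounding function satisfying (A1), this fact and the ergodic theorem give eventual
conformance at all levels in $[T_1,T]$. Conformance at all times fails for the
implementations in~\cite{KM}. It holds for every input once the look-ahead test is
applied at each threshold $T_i$ with the budget $\bar f(T_{i+1})$.

\appendices
\numberwithin{equation}{section}

\section{Proof of Theorem~\ref{thm:basic}}
\label{app:basic}

The argument uses two lemmas, of which the first is deterministic.

\begin{appxlemma}
\label{lem:gate}
If \eqref{eq:gate} holds and $i<M$, then every excursion above $T_i$ contains an
instant $b$ with $D_i(b)\le0$.
\end{appxlemma}

\begin{proof}
The excursion begins during the transmission of some packet $j$. It therefore
contains $b_j$, and $W(t_j)\le T_i<W(b_j)$. By~\eqref{eq:peak}
and~\eqref{eq:grid},
\[
\sigma_i=T_i-\delta<W(t_j)\le T_i\le\sigma_{i+1}.
\]
Now \eqref{eq:bracket} forces $\ell_j=i+1$, and \eqref{eq:gate} gives
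$D_i(b_j)\le0$.
\end{proof}

\begin{appxlemma}
\label{lem:few}
Under (A1) and (A2), the following holds a.s. Let $t\to\infty$ along any sequence,
and for each $t$ select any $n(t)$ excursions above $T_i$, where $n(t)/t\to0$.
Then the fraction of $[0,t]$ that they cover tends to $0$.
\end{appxlemma}

\begin{proof}
Suppose that (a) holds; case (b) is treated in Appendix~\ref{app:critical}. Choose
$s\le0$ that attains the supremum defining $V(0)$ with an error less than $T_1$.
Since
\[
V(0)\ge V(s)+A(s,0;R_{\rm i})+\rho s,
\]
we have $V(s)<T_1$. Such an $s$ exists a.s., so
\[
q_h:=\Pr\{V\ge T_1\text{ throughout }[-h,0]\}\to0\quad(h\to\infty).
\]
For each integer $h\ge1$, Birkhoff's theorem shows that the set
\[
Z_h=\{u\ge0: V\ge T_1\text{ throughout }[u-h,u]\}
\]
a.s.\ has density $q_h$. By~\eqref{eq:conserve}, $W\le V$, so all but the first
$h$ time units of each excursion lie in $Z_h$. The selected excursions thus cover
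at most $h\,n(t)+|Z_h\cap[0,t]|$ time units of $[0,t]$. Divide by $t$, let
$t\to\infty$, and then let $h\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basic}]
Fix $i<M$. Let $r(t)$ be the largest amount of time in $[0,t]$ covered by a single
excursion above $T_i$. Within an excursion, $D_i$ increases with slope at most $1$
and is somewhere nonpositive, by Lemma~\ref{lem:gate}. Outside the excursions it
decreases. Hence $D_i(t)\le r(t)$. Applying Lemma~\ref{lem:few} with $n(t)=1$, we
obtain
\begin{equation}
O_{T_i}(t)\le c_it+r(t),\qquad r(t)/t\to0.
\label{eq:excess}
\end{equation}
Since $c_i<f(\gamma_i)$, for all large $t$ we have
\[
o_\gamma(t)\le o_{T_i}(t)\le f(\gamma_i)\le f(\gamma),
\qquad\forall\gamma\in[T_i,\gamma_i].
\]

For the rest of $J_i$, it suffices by~\eqref{eq:budget} to show that
$o_{\gamma_i}(t)\le c_i$ for all large $t$. Let $n(t)$ count the excursions above
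$T_i$ that have reached $\gamma_i$ by time $t$. Each of them first spends at least
$a=(\gamma_i-T_i)/(C-\rho)>0$ time units below $\gamma_i$. Therefore
\[
O_{\gamma_i}(t)\le O_{T_i}(t)-a\,n(t)\le c_it+r(t)-a\,n(t).
\]
Suppose that $o_{\gamma_i}(t)>c_i$ along a sequence $t\to\infty$. Along it,
$a\,n(t)<r(t)$, so $n(t)/t\to0$. All the time in $[0,t]$ with $W\ge\gamma_i$ lies
in these $n(t)$ excursions. Lemma~\ref{lem:few} then gives
$o_{\gamma_i}(t)\to0$ along the sequence, which contradicts $c_i>0$.

Finitely many intervals $J_i$ cover $[T_1,T]$, so one $t_0$ serves for all
$\gamma$.
\end{proof}

\section{Proof of Theorem~\ref{thm:all}}
\label{app:all}

\begin{proof}
By~\eqref{eq:budget}, it suffices to show that $D_i(t)\le0$ for all $i<M$ and all
$t$. Since $D_i(0)=0$ and $D_i$ is continuous and decreases outside the excursions
above $T_i$, we may assume that $W(t)>T_i$.

Let $j$ be the last packet with $t_j\le t$. The workload rises from $t_j$ to $b_j$
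and then falls until the next transmission. So $W>T_i$ between $t$ and $b_j$,
whichever comes first, and $t-b_j\le(W(b_j)-T_i)/\rho$. Since $W(b_j)>T_i$,
\eqref{eq:peak} gives $i<\ell_j$. Packet $j$ therefore passed~\eqref{eq:test} at
$T_i$, and
\begin{align*}
D_i(t)&=D_i(b_j)+(1-c_i)(t-b_j)\\
&\le D_i(b_j)+(1-c_i)\frac{W(b_j)-T_i}{\rho}\le0.\qedhere
\end{align*}
\end{proof}

\section{Proof of Theorem~\ref{thm:fast}}
\label{app:fast}

The following cancellation also underlies~\cite[Lemma~C.1]{KM}.

\begin{proof}
Let $i<\ell<k_j$. Choosing $\ell$ delays the packet by $d=(w_j-\sigma_\ell)/\rho$.
With or without this delay, $W\ge\sigma_\ell\ge T_i$ from $\ts_j$ until the
completion time $b$. The delay thus raises both $b$ and $O_{T_i}(b)$ by $d$, and
lowers $W(b)$ by $\rho d$. Each side of~\eqref{eq:test} increases by $cd$, so the
outcome is unchanged. Hence an index $\ell\le k_j$ qualifies exactly when the
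undelayed packet passes the tests $i=1,\dots,\ell-1$.
\end{proof}

\section{Steady State at Critical Load}
\label{app:critical}

We prove Lemma~\ref{lem:few} in case (b) of (A2). This case is needed only when
$V$ is not already known to be finite.

\begin{proof}
If $\Pr\{W^*(0)<T_1\}>0$, then by ergodicity $W^*(s)<T_1$ for some $s\le0$, a.s.
The proof of Lemma~\ref{lem:few} then applies with $W^*$ in place of $V$, since a
finite initial interval does not affect densities.

Otherwise we show that (a) holds. Let $m$ be the largest index with
$W^*(0)\ge T_m$ a.s. Then $W\ge T_m$ from some time on, so there are infinitely
many packets and $o_{T_m}(t)\to1$. For large $j$, \eqref{eq:bracket} excludes
$\ell_j\le m$. Also \eqref{eq:gate} excludes $\ell_j=m+1$, because $c_m<1$ by
(A1). Thus $m+2\le\ell_j\le M$, and $\sigma^*(j)\ge T_{m+1}$. It follows that
$Q=0$ at all late times when $W<T_{m+1}$ and the output link is idle.

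The set $\{t:W(t)<T_{m+1}\}$ has density $p=\Pr\{W^*(0)<T_{m+1}\}$, which is
positive by the choice of $m$. On this set, the bounded function
$\min\{W,T_{m+1}\}$ eventually has slope $C-\rho$ or $-\rho$, according as the
link is busy or idle. Elsewhere it is constant. The idle part of the set therefore
has density $p'=(1-\rho/C)p>0$. By~\eqref{eq:conserve},
$W_\rho(t;R_{\rm i})<T_{m+1}$ at all late times in that part.

Let $V_h(t)$ be the supremum in~\eqref{eq:V} restricted to $s\in[t-h,t]$. For
large $t$ we have $V_h(t)\le W_\rho(t;R_{\rm i})$, so Birkhoff's theorem gives
$\Pr\{V_h(0)\le T_{m+1}\}\ge p'$. Letting $h\to\infty$ yields
$\Pr\{V(0)<\infty\}\ge p'>0$. By ergodicity this probability is $1$, which is (a).
\end{proof}

\begin{thebibliography}{9}

\bibitem{Cruz}
R.~L. Cruz, ``A calculus for network delay, Part I: Network elements in
isolation,'' \emph{IEEE Trans. Inf. Theory}, vol.~37, no.~1, pp.~114--131, 1991.

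\bibitem{Yin}
Q.~Yin, Y.~Jiang, S.~Jiang, and P.~Y. Kong, ``Analysis on generalized
stochastically bounded bursty traffic for communication networks,'' in
\emph{Proc. IEEE Conf. Local Computer Networks}, 2002.

\bibitem{Jiang}
Y.~Jiang, Q.~Yin, Y.~Liu, and S.~Jiang, ``Fundamental calculus on generalized
stochastically bounded bursty traffic for communication networks,''
\emph{Computer Networks}, vol.~53, no.~12, pp.~2011--2021, 2009.

\bibitem{Edge}
``Statistical traffic regulation at the network edge,'' \emph{J. Network and
Systems Management}, doi:10.1007/s10922-006-9040-y.

\bibitem{KM}
M.~Kordi Boroujeny and B.~L. Mark, ``Design of a stochastic traffic regulator for
end-to-end network delay guarantees,'' arXiv:2008.07721, Aug. 2020.

\bibitem{Thesis}
M.~Kordi Boroujeny, ``Resource allocation and performance guarantees in
communication networks,'' Ph.D. dissertation, George Mason University.

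\bibitem{Loynes}
R.~M. Loynes, ``The stability of a queue with non-independent inter-arrival and
service times,'' \emph{Proc. Cambridge Philos. Soc.}, vol.~58, no.~3,
pp.~497--520, 1962.

\bibitem{Birkhoff}
G.~D. Birkhoff, ``Proof of the ergodic theorem,'' \emph{Proc. Nat. Acad. Sci.
USA}, vol.~17, no.~12, pp.~656--660, 1931.

\end{thebibliography}

\end{document}
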